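# A Global Semismoothness Estimate for the OSCAR and SLOPE Proximal Mappings

Claude

*Autonomous unpublished manuscript*

## Abstract

The semismooth Newton-based augmented Lagrangian method for the OSCAR and SLOPE models rests on a theorem of Luo, Sun, Toh and Xiu: the generalized Jacobian of the proximal mapping of the sorted $\ell_1$ norm gives an exact linearization in some neighborhood of each point. This neighborhood can be arbitrarily small. In this paper, we replace the local statement by a global one. For every weight vector and every point of $\mathbb{R}^n$, there are fewer than $6n$ radii such that the linearization error at distance $r$ is at most twice the largest radius not exceeding $r$. For every weight vector, some points require $n$ radii. We also prove a version for the weighted Ky Fan norms of matrices, with absolute constants. As a consequence, the unmodified Newton method solves each augmented Lagrangian subproblem exactly in $O(nL^2\log(2L))$ steps, where $L=1+\sigma\|A\|^2$, $A$ is the design matrix and $\sigma$ is the penalty parameter. This bound is independent of the response, the weights, the multiplier and the starting point. Its dependence on $n$ is optimal for every $L>1$.

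**Keywords:** SLOPE, OSCAR, Generalized Jacobian, Weighted Ky Fan Norm, Semismooth Newton Method

# 1. Introduction

The sorted L-one penalized estimation (SLOPE) model of Bogdan et al. (2015) selects and groups features in linear regression by solving

$$\min_{x\in\mathbb{R}^n}\ \frac12\|Ax-b\|^2+\kappa_\lambda(x),\qquad \kappa_\lambda(x):=\sum_{i=1}^n\lambda_i|x|_i^\downarrow. \tag{1}$$

Here $A\in\mathbb{R}^{m\times n}$, $b\in\mathbb{R}^m$, $\lambda_1\ge\dots\ge\lambda_n\ge0$, and $|x|^\downarrow$ lists the magnitudes of the entries of $x$ in non-increasing order. Equal weights give the LASSO. Weights in arithmetic progression give the OSCAR model of Bondell and Reich (2008).

Following the approach of Li et al. (2018) to the LASSO, Luo et al. (2018) solve (1) by a semismooth Newton-based augmented Lagrangian method (Newt-ALM). From the Jacobian of Han and Sun (1997), they build a computable multifunction $\mathcal M$ for $F:=\mathrm{Prox}_{\kappa_\lambda}$. Their Theorem 1 shows that, for each $y$ and all sufficiently small $h$,

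$$F(y+h)-F(y)-Mh=0,\qquad\forall M\in\mathcal M(y+h). \tag{2}$$

How small $h$ must be depends on near ties in the data. Thus (2) describes the last Newton step, but does not bound the number of steps before it.

Later work has developed this theory in several directions. Li and Li (2020) obtain a local identity of the same kind, and finite termination of a Newton method, for the projection onto a ball of $\kappa_\lambda$. Xiao et al. (2026) carry the algorithmic framework over to spectral risk models. The results of Ding et al. (2020) give strong semismoothness of the matrix counterpart of $F$, with a constant and a neighborhood that depend on the base point. For affine complementarity problems, local exactness of a Newton step goes back to Fischer and Kanzow (1996), and Roubal (2026) gives an explicit, data-dependent threshold for it. Alphonse et al. (2025) prove global rates for a regularized semismooth Newton method, with asymptotic superlinear convergence. In these works, semismoothness is a local property. To our knowledge, no earlier result limits, uniformly in $y$ and $\lambda$, the range of distances at which the linearization in (2) is inaccurate.

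We prove such a result. The error in (2) is controlled on all of $\mathbb{R}^n$ by fewer than $6n$ radii (Theorem 1), although $F$ can have exponentially many affine pieces. The order $n$ is optimal (Proposition 3), and no bound in terms of the dimension holds for general polyhedral norms (Remark 4). We then extend the estimate to matrices (Theorem 5). Finally, we show that the worst-case number of Newton steps in a Newt-ALM subproblem is $\Theta(n)$ for each fixed positive value of $\sigma\|A\|^2$ (Theorem 6 and Proposition 8).

The idea of bounding iterations by counting the relevant scales of a problem comes from strongly polynomial algorithms. See Radzik (1992) and Goemans et al. (2017) for the one-dimensional discrete Newton method, and Vavasis and Ye (1996) and Cole et al. (2023) for linear programming. Bounds on an error summed over all scales also appear in quantitative differentiation (Cheeger, 2012). Our contribution is the estimate of optimal order for the present proximal mappings.

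Section 2 states the global estimate, and Section 3 its matrix version. Section 4 treats the Newton method, and Section 5 concludes. The two longer proofs are in Appendices A and B.

# 2. The generalized Jacobian and its global linearization error

Let $Bx=(x_1-x_2,\dots,x_{n-1}-x_n,x_n)^\top$, let $\beta_k^\top$ be the $k$th row of $B$, and let $K=\{x\mid Bx\ge0\}$. Thus $\lambda\in K$. Write $\mathbf 1_k$ for the vector with $k$ ones followed by $n-k$ zeros. For $\Gamma\subseteq\{1,\dots,n\}$, let $P_\Gamma$ be the orthogonal projector onto

$$\{x\mid (Bx)_k=0,\ k\in\Gamma\}=\mathrm{span}\{\mathbf 1_k\mid k\notin\Gamma\}.$$

Put $G(y)=y-F(y)$. Both $F$ and $G$ commute with signed permutations, and firm nonexpansiveness gives

$$\|F(y')-F(y)\|^2+\|G(y')-G(y)\|^2\le\|y'-y\|^2. \tag{3}$$

For $v\in K$, the point $F(v)$ is the projection of $v-\lambda$ onto $K$ (Bogdan et al., 2015, Proposition 2.2). The multiplier $s(v)$ of this projection satisfies $B^\top s(v)=\lambda-G(v)$ and

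$$s_k(v)=\sum_{i\le k}\big(\lambda_i-G_i(v)\big)\ge0,\qquad s_k(v)\,(BF(v))_k=0. \tag{4}$$

For a signed permutation matrix $\pi$, call $(\pi,\Gamma)$ *admissible at* $y$ if

$$\pi y\in K,\qquad s_k(\pi y)=0\ \ (k\notin\Gamma),\qquad (BF(\pi y))_k=0\ \ (k\in\Gamma).$$

The multifunction of Luo et al. (2018) is

$$\mathcal M(y)=\{\pi^\top P_\Gamma\pi\mid(\pi,\Gamma)\text{ is admissible at }y\}.$$

For an admissible pair, applying $P_\Gamma$ to $F(\pi y)=\pi y-\lambda+B^\top s(\pi y)$ gives

$$F(y)=\pi^\top P_\Gamma(\pi y-\lambda). \tag{5}$$

With $\xi=P_\Gamma(\pi y-\lambda)$, admissibility is equivalent to the linear inequalities $\pi y\in K$, $\xi\in K$ and $B^{-\top}(\lambda-\pi y+\xi)\ge0$. Each pair is therefore admissible on a closed polyhedron, which we call a *cell*. The finitely many cells cover $\mathbb{R}^n$.

For a finite set $R\subset(0,\infty)$ and $r\ge0$, define

$$\lfloor r\rfloor_R:=\max\{\rho\in R\cup\{0\}\mid\rho\le r\},\qquad \lceil r\rceil_R:=\min\{\rho\in R\cup\{\infty\}\mid\rho>r\}.$$

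Our main result is proved in Appendix A.

**Theorem 1 (Global estimate)** *For every $\lambda\in K$ and $y\in\mathbb{R}^n$, there is a set $R\subset(0,\infty)$ with $|R|<6n$ such that, for all $h\in\mathbb{R}^n$ and all $M\in\mathcal M(y+h)$,*

$$\|F(y+h)-F(y)-Mh\|\le2\,\big\lfloor\|h\|\big\rfloor_R. \tag{6}$$

The identity (2) is the case $\|h\|<\min R$. The set $R$ is constructed explicitly, and $\min R$ is at least the smallest positive number in the list (13) below. The radii depend on $y$ and $\lambda$, but the bound on their number does not. This gives the following uniform statement.

**Corollary 2** *Let $\omega_y(r)$ be the supremum of $\|F(y+h)-F(y)-Mh\|/r$ over $\|h\|\le r$ and $M\in\mathcal M(y+h)$. For each $\varepsilon\in(0,1)$, we have $\omega_y(r)\le\varepsilon$ outside fewer than $6n$ intervals of the form $[\rho,2\rho/\varepsilon)$. Moreover,*

$$\int_0^\infty\omega_y(r)\,\frac{dr}{r}\le12n.$$

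**Proof.** By (6), $\omega_y(r)\le2\lfloor r\rfloor_R/r$, which gives the first claim. The integral is at most $\sum_{\rho\in R}\int_\rho^\infty2\rho r^{-2}dr=2|R|$. ∎

The order of $|R|$ cannot be reduced for any weights, even with a larger constant in (6).

**Proposition 3** *For every $\lambda\in K$ and $C\ge1$, there is a point $y$ at which every set $R$ satisfying (6), with $C$ in place of $2$, has at least $n$ elements.*

**Proof.** Let $r_k=(2C)^k$. Choose $x\in K$ with $(Bx)_k=r_k\|\beta_k\|$ for all $k$, and put $y=x+\lambda$. Adding $h=-r_k\beta_k/\|\beta_k\|$ to $x$ replaces $x_k,x_{k+1}$ by their mean if $k<n$, and replaces $x_n$ by zero if $k=n$. Hence $x+h\in K$, so that $F(y)=x$, $F(y+h)=x+h$ and $s(y+h)=0$.

The pair $(I,\{k\})$ is admissible at $y+h$, and $P_{\{k\}}h=0$. The error therefore has norm $\|h\|=r_k$. So $R$ meets each of the $n$ disjoint intervals $[r_k/C,r_k]$. ∎

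**Remark 4** Unlike (2), Theorem 1 has no analogue for general polyhedral norms, even in the plane. Take a nonempty finite set $T\subset(0,1)$ and the norm whose dual unit ball is the convex hull of $\pm(0,1)$ and $\pm(t,1-t^2)$, $t\in T$. Let $y=(0,2)$ and $h=(3t,-t^2)$ with $t\in T$. The projection onto this ball sends $y$ to $(0,1)$, and sends a neighborhood of $y+h$ to $(t,1-t^2)$. So the proximal mapping has Jacobian $I$ at $y+h$, and the error has norm $\|(t,-t^2)\|\ge\|h\|/3$. Since $T$ is arbitrary, the number of radii needed is unbounded.

# 3. The proximal mapping of the weighted Ky Fan norm

Let $n\le p$, and let $\varsigma(Y)\in K$ be the vector of singular values of $Y\in\mathbb{R}^{n\times p}$. In this section and in Appendix B, matrices carry the Frobenius norm. The weighted Ky Fan norms $\kappa_\lambda(\varsigma(Y))$ include the nuclear norm, the spectral norm and the Ky Fan $k$-norms (see Wu et al., 2014). Their proximal mapping is the spectral operator

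$$\mathbf F(Y)=U[\mathrm{Diag}\,F(\varsigma(Y))\ \ 0]V^\top,\qquad\text{where } Y=U[\mathrm{Diag}\,\varsigma(Y)\ \ 0]V^\top$$

is a singular value decomposition. This mapping is in general not piecewise affine, so a quadratic term enters the estimate. Let $\partial\mathbf F$ denote the Clarke generalized Jacobian. The next theorem is proved in Appendix B.

**Theorem 5 (Matrix version)** *For every $\lambda\in K$ and $Y\in\mathbb{R}^{n\times p}$, there is a set $R'\subset(0,\infty)$ with $|R'|<7n$ such that, for all $H\in\mathbb{R}^{n\times p}$ and all $\mathcal J\in\partial\mathbf F(Y+H)$,*

$$\|\mathbf F(Y+H)-\mathbf F(Y)-\mathcal JH\|\le5\lfloor r\rfloor_{R'}+\frac{8r^2}{\lceil r\rceil_{R'}},\qquad r=\|H\|. \tag{7}$$

For $r<\min R'$, this is the known strong semismoothness estimate with an explicit constant. In addition, (7) shows that the relative error is at most $13\varepsilon$ outside the fewer than $7n$ intervals $[\varepsilon\rho,\rho/\varepsilon]$, $\rho\in R'$. This holds for every $p$ and however small the gaps between the singular values are.

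# 4. The semismooth Newton method for the Newt-ALM subproblem

## 4.1 The algorithmic framework

Given a multiplier $\bar x\in\mathbb{R}^n$ and $\sigma>0$, an iteration of Newt-ALM minimizes

$$\Psi(u)=\frac12\|u\|^2+\langle b,u\rangle+\frac1{2\sigma}\big\|\mathrm{Prox}_{\sigma\kappa_\lambda}(\bar x-\sigma A^\top u)\big\|^2,\qquad u\in\mathbb{R}^m.$$

In this section, $F$ and $\mathcal M$ refer to the weights $\sigma\lambda$, so that $\nabla\Psi(u)=u+b-AF(\bar x-\sigma A^\top u)$. Assume $A\ne0$ and put $L=1+\sigma\|A\|^2$, with $\|A\|$ the spectral norm. Then $\Psi$ is $1$-strongly convex with $L$-Lipschitz gradient. Denote its minimizer by $u^*$ and its minimum by $\Psi^*$. Every $V$ in

$$\mathcal G(u)=\{I+\sigma AMA^\top\mid M\in\mathcal M(\bar x-\sigma A^\top u)\}$$

satisfies $I\preceq V\preceq LI$. We study Algorithm 2 of Luo et al. (2018) with the Newton equation solved exactly.

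---

**Algorithm SSN.** Fix $\mu\in(0,1/2)$, $\delta\in(0,1)$ and $u^0\in\mathbb{R}^m$. For $j=0,1,\dots$:

**Step 1.** Take any $V_j\in\mathcal G(u^j)$ and set $d^j=-V_j^{-1}\nabla\Psi(u^j)$.

**Step 2.** Let $\alpha_j$ be the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ with $\Psi(u^j+\alpha d^j)\le\Psi(u^j)+\mu\alpha\langle\nabla\Psi(u^j),d^j\rangle$.

**Step 3.** Set $u^{j+1}=u^j+\alpha_jd^j$.

---

## 4.2 Convergence theory

**Theorem 6 (Uniform finite termination)** *For all $b$, $\lambda$, $\bar x$ and $u^0$, Algorithm SSN reaches $u^*$ in at most*

$$6n\left(2+\frac{L^2}{\mu\delta}\log\frac{6L^{5/2}}{1-2\mu}\right)\quad\text{steps}.$$

**Proof.** Apply Theorem 1 at $y=\bar x-\sigma A^\top u^*$, and let $R_0=R/(\sigma\|A\|)$. For $w\in\mathbb{R}^m$, $h=-\sigma A^\top w$ and $V=I+\sigma AMA^\top\in\mathcal G(u^*+w)$,

$$\|\nabla\Psi(u^*+w)-Vw\|=\|A(F(y+h)-F(y)-Mh)\|\le2L\big\lfloor\|w\|\big\rfloor_{R_0}. \tag{8}$$

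Consider an iterate $u=u^*+w$ with gradient $g$ and direction $d=-V^{-1}g$. Put

$$t=\lfloor\|w\|\rfloor_{R_0},\qquad\eta=2Lt,\qquad\Theta=6L^2/(1-2\mu).$$

*A full step.* We claim that if $\|w\|\ge\Theta t$, then $\alpha=1$ is accepted and the next iterate is within $\Theta t$ of $u^*$. By (8), $\|w+d\|=\|V^{-1}(Vw-g)\|\le\eta\le\Theta t$. It remains to check the line search.

Let $\psi(\tau)=\Psi(u^*+\tau w)-\Psi^*$. The cells divide $[0,1]$ into finitely many intervals. Inside each of them, $\psi''(\tau)=\langle w,V_\tau w\rangle$ for some $V_\tau\in\mathcal G(u^*+\tau w)$. There, (8) gives

$$|(2\psi-\tau\psi')'|=|\langle w,\nabla\Psi(u^*+\tau w)-\tau V_\tau w\rangle|\le\eta\|w\|.$$

Integrating, we get $\Psi(u)-\Psi^*\ge\frac12\langle g,w\rangle-\frac12\eta\|w\|$. We also have

$$\Psi(u+d)-\Psi^*\le\tfrac L2\eta^2,\qquad-\langle g,d\rangle\le\langle g,w\rangle+L\eta\|w\|,\qquad\langle g,w\rangle\ge\|w\|^2.$$

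Since $\eta\le(1-2\mu)\|w\|/(3L)$, these inequalities imply

$$\Psi(u+d)-\Psi(u)-\mu\langle g,d\rangle\le-\tfrac{1-2\mu}{2}\|w\|^2+\tfrac{3L}{2}\eta\|w\|\le0,$$

which proves the claim.

*An arbitrary step.* Since $-\langle g,d\rangle\ge\|d\|^2$, every $\alpha\le1/L$ passes the test in Step 2. Hence $\alpha_j\ge\delta/L$. Also $-\langle g,d\rangle\ge\|g\|^2/L\ge2(\Psi(u)-\Psi^*)/L$. Each step thus multiplies $\Psi-\Psi^*$ by at most $1-2\mu\delta/L^2$, and so

$$\|u^{i+j}-u^*\|\le\sqrt L\,e^{-\mu\delta j/L^2}\|u^i-u^*\|. \tag{9}$$

*The count.* Suppose $t>0$. By the claim, the distance to $u^*$ is at most $\Theta t$ after at most one step. By (9), it is less than $t$ after at most $1+\frac{L^2}{\mu\delta}\log(\sqrt L\,\Theta)$ further steps. The new iterate has a strictly smaller value of $t$. After at most $|R_0|\le6n-1$ such phases, $t=0$. The claim then shows that one more step gives $u^*$. ∎

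The factor $n$ is necessary, even with one sample and with $L$ arbitrarily close to one.

**Proposition 7** *For every $n$ and $L>1$, there are a subproblem with $m=1$ and $1+\sigma\|A\|^2=L$, and a starting point, for which Algorithm SSN needs more than $n$ steps for all $\mu$ and $\delta$.*

**Proof.** Put $a=\sqrt{L-1}$ and $q=(L-1)/(3L)<1/3$. With $e_1$ the first coordinate vector, take

$$\sigma=1,\quad A=-ae_1^\top,\quad b=0,\quad\lambda_k=q^k,\quad\bar x=(0,2q,2q^2,\dots,2q^{n-1})^\top.$$

Then $\Psi'(u)=u+aF_1(\bar x+aue_1)$, and $u^*=0$ because $F_1(\bar x)=0$. If $au=3q^k$ with $1\le k\le n$, then

$$|\bar x+aue_1|^\downarrow-\lambda=\big(q,\dots,q^{k-1},\ 2q^k,\ (2-q)q^k,\dots,(2-q)q^{n-1}\big)^\top. \tag{10}$$

This vector is positive and strictly decreasing. Hence

$$\mathcal M(\bar x+aue_1)=\{I\},\qquad F_1(\bar x+aue_1)=au-q^k. \tag{11}$$

So $V=L$ and $\Psi'(u)=Lu-aq^k$. The Newton step is a gradient step of length $1/L$, and is therefore accepted. It leads to $u^+=aq^k/L$, that is, $au^+=3q^{k+1}$. Starting from $u^0=3q/a$, we obtain $u^j=3q^{j+1}/a\ne0$ for $j=0,\dots,n$. ∎

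By (11), the relative linearization error at $\bar x$ is at least $1/3$ at the $n$ distances $3q^k$. Taking $q$ small and using diagonal matrices shows that Theorem 5 also requires $n$ radii in general.

**Remark 8** The number of Newton equations can be made independent of $L$ as well. By (8), a full Newton step from any point lands within $2Lt$ of $u^*$. Nesterov's method for strongly convex functions (Nesterov, 2004, Section 2.2) then brings the distance below $t$, if $t>0$, in $O(\sqrt L\log(2L))$ gradient steps. Alternating the two finds $u^*$ with at most $6n$ Newton equations and $O(n\sqrt L\log(2L))$ gradient evaluations.

# 5. Discussions

We have shown that the generalized Jacobian used for the OSCAR and SLOPE models is accurate away from $O(n)$ distances, and that this order is optimal. The same holds for the weighted Ky Fan norms. In Newt-ALM with bounded penalty parameters, every subproblem can therefore be solved exactly with a uniformly bounded number of Newton steps. Any bound on the number of outer iterations then yields a bound on the total number of Newton steps.

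Theorem 6 assumes that the Newton equations are solved exactly. We do not claim that its dependence on $L$, or the constant $6$ in Theorem 1, is optimal.

# Appendix A. Proof of Theorem 1

Since $\mathcal M(\pi y)=\pi\mathcal M(y)\pi^\top$ for every signed permutation $\pi$, we may assume $y\in K$. Put $x=F(y)$, $z=G(y)$, $s=s(y)$ and $s_0=0$. For $v\in K$ and $1\le k\le n$, define

$$g_k(v)=\frac{(Bv)_k}{\|\beta_k\|},\qquad t_k=\max_{0\le j\le n,\ j\ne k}\frac{s_k-s_j}{\sqrt{|k-j|}}. \tag{12}$$

The radii are built from the $3n$ nonnegative numbers

$$g_k(x),\quad g_k(y),\quad t_k\qquad(1\le k\le n). \tag{13}$$

If $s_k=0$, then $t_k=0$. So, by (4), at most one of $g_k(x)$ and $t_k$ is positive for each $k$. For $r\ge0$, let

$$N_r(v)=\mathrm{span}\{\mathbf 1_k\mid g_k(v)>r\}=\bigcap_{g_k(v)\le r}\beta_k^\perp,$$

and set

$$D_x(r)=\mathrm{dist}(x,N_r(x)),\qquad D_y(r)=\mathrm{dist}(y,N_r(y)),\qquad D_s(r)=\Big(2\sum_{t_k\le r}t_k^2\Big)^{1/2},$$

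$$\Delta(r)=D_x(r)+2D_y(r)+D_s(r).$$

Theorem 1 follows by combining Lemmas 10 and 11 below.

**Lemma 9** *Let $v\in K$ and $\|v'-v\|\le r$, and let $\pi$ be a signed permutation with $\pi v'\in K$. If $g_k(v)>r$, then $\pi\mathbf 1_k=\mathbf 1_k$ and $(B\pi v')_k>0$.*

**Proof.** If $k<n$, then $v_i'-|v_j'|\ge v_k-v_{k+1}-\sqrt2\,r>0$ for $i\le k<j$. If $k=n$, then $v_i'\ge v_n-r>0$ for all $i$. In both cases, the first $k$ entries of $v'$ are positive and strictly exceed the magnitudes of the others. So $\pi$ permutes them among themselves without changing signs, and both claims follow. ∎

**Lemma 10** *If $\|h\|\le r$ and $M\in\mathcal M(y+h)$, then $e=F(y+h)-F(y)-Mh$ satisfies $\|e\|\le\min\{r,\Delta(r)\}$.*

**Proof.** Let $y'=y+h$, $x'=F(y')$ and $z'=G(y')$. Write $M=\pi^\top P_\Gamma\pi$ with $(\pi,\Gamma)$ admissible at $y'$. Then

$$e=(I-M)(x'-x)-M(z'-z). \tag{14}$$

Since $M$ is an orthogonal projector, (3) gives $\|e\|\le r$.

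By (5), we also have $e=My-\pi^\top P_\Gamma\lambda-x$. Substituting $y=x+z$ and $\lambda=z+B^\top s$ yields

$$e=-(I-M)x+\pi^\top P_\Gamma(\pi z-z)-\pi^\top P_\Gamma B^\top s. \tag{15}$$

We bound the three terms in turn.

*First term.* We have $\|x'-x\|\le r$ and $\pi x'=F(\pi y')\in K$. If $g_k(x)>r$, Lemma 9 gives $\pi\mathbf 1_k=\mathbf 1_k$ and $k\notin\Gamma$, so $M\mathbf 1_k=\mathbf 1_k$. The range of $M$ thus contains $N_r(x)$, and $\|(I-M)x\|\le D_x(r)$.

*Second term.* Lemma 9, applied to $y$ and $y'$, shows that $\pi$ fixes $N_r(y)$ pointwise. Hence

$$\|\pi z-z\|=\|G(\pi y)-G(y)\|\le\|\pi y-y\|\le2D_y(r).$$

*Third term.* Let $s'=s(\pi y')$ and $s_0'=0$. The map $v\mapsto|v|^\downarrow$ is nonexpansive, so $\|G(\pi y')-z\|\le\|\pi y'-y\|\le r$. For $k\notin\Gamma$ and any $j$, we have $s_k'=0\le s_j'$. By (4) and the Cauchy–Schwarz inequality,

$$s_k-s_j\le(s_k-s_k')-(s_j-s_j')\le\sqrt{|k-j|}\,r.$$

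Thus $t_k\le r$ for every $k\notin\Gamma$. List these indices as $k_1<\dots<k_l$, and put $k_0=0$ and $t_0=0$. The projector $P_\Gamma$ averages over each block $(k_{i-1},k_i]$ and sets the entries after $k_l$ to zero. Therefore

$$\|P_\Gamma B^\top s\|^2=\sum_{i=1}^l\frac{(s_{k_i}-s_{k_{i-1}})^2}{k_i-k_{i-1}}\le\sum_{i=1}^l\max\{t_{k_{i-1}},t_{k_i}\}^2\le D_s(r)^2.$$

Adding the three bounds gives $\|e\|\le\Delta(r)$. ∎

A single jump of $\Delta$ may involve a factor that grows with $n$. The next proof avoids a logarithmic loss by bounding the product of all these factors through $\det B$.

**Lemma 11** *There is a set $R\subset(0,\infty)$ with $|R|\le6n-1$ such that $\min\{r,\Delta(r)\}\le2\lfloor r\rfloor_R$ for all $r\ge0$.*

**Proof.** Arrange the numbers (13) as $\tau_1\le\dots\le\tau_{3n}$, breaking ties arbitrarily, and process them one at a time. Start with two copies of $\mathbb{R}^n$, one for $x$ and one for $y$, and with an empty sum for $D_s$. Processing $g_k(v)$, where $v$ is $x$ or $y$, intersects the subspace for $v$ with $\beta_k^\perp$. Processing $t_k$ adds its term to the sum.

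Let $\Delta_i$ be the resulting value of $D_x+2D_y+D_s$ after $i$ stages. Then $0=\Delta_0\le\Delta_1\le\cdots$, and $\Delta(r)=\Delta_i$ when exactly $i$ of the numbers are at most $r$. Put $m_i=\max\{\tau_i,\Delta_{i-1}\}$.

Suppose stage $i$ processes $\tau_i=g_k(v)$. Let $N$ be the current subspace for $v$, let $\Pi$ be its orthogonal projector, and let $d=\mathrm{dist}(v,N)$. Put $\nu=\beta_k/\|\beta_k\|$ and $\theta_i=\|\Pi\nu\|$. The rows of $B$ are independent, so $0<\theta_i\le1$. Since $|\langle\nu,\Pi v\rangle|\le\tau_i+\sqrt{1-\theta_i^2}\,d$, we have

$$\mathrm{dist}(v,N\cap\nu^\perp)^2=d^2+\frac{\langle\nu,\Pi v\rangle^2}{\theta_i^2}\le\frac{(d+\tau_i)^2}{\theta_i^2}.$$

If stage $i$ processes $t_k$ instead, then $D_s$ increases by at most $\sqrt2\,\tau_i$. In all cases,

$$\Delta_i\le c_im_i,\qquad c_i=\begin{cases}2/\theta_i&\text{for }g_k(x),\\4/\theta_i&\text{for }g_k(y),\\4&\text{for }t_k.\end{cases} \tag{16}$$

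In particular, by induction, $\Delta_i=0$ whenever $\tau_i=0$. Define

$$R=\{2^jm_i\mid\tau_i>0,\ \ j=0,\dots,\lceil\log_2c_i\rceil-1\}.$$

We first count $R$. For each of $x$ and $y$, the $n$ numbers $\theta_i$ are the Gram–Schmidt lengths of the normalized rows of $B$, taken in some order. Their product is

$$|\det B|\Big/\prod_k\|\beta_k\|=2^{-(n-1)/2}.$$

So the $2n$ nonnegative numbers $\log_2(1/\theta_i)$ sum to $n-1$. At most $n$ of the numbers $g_k(x),t_k$ are positive, and at most $n$ of the numbers $g_k(y)$ are positive. Hence $|R|\le2n+3n+(n-1)$.

Now suppose $a=\min\{r,\Delta(r)\}>0$, and let $i$ be the first index with $\Delta_i\ge a$. Then $0<\tau_i\le r$ and $\Delta_{i-1}<a\le r$, so $m_i\in R$ and $m_i\le r$. If $a\le m_i$, we are done. Otherwise $m_i<a\le c_im_i$ by (16). Some $\rho=2^jm_i\in R$ then satisfies $\rho\le a\le2\rho$, and $\rho\le r$. In both cases, $a\le2\lfloor r\rfloor_R$. ∎

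# Appendix B. Proof of Theorem 5

Let $y=\varsigma(Y)$, and take $x$, $z$, $\Delta$ and $R$ from Appendix A. Let $R'$ consist of $R$ and the positive numbers among the $g_k(y)$. Then $|R'|\le7n-1$. Write

$$Y'=Y+H,\quad X=\mathbf F(Y),\quad Z=Y-X,\quad X'=\mathbf F(Y'),\quad Z'=Y'-X',\quad E=X'-X-\mathcal JH,$$

and let $y'=\varsigma(Y')$, $x'=F(y')$ and $z'=G(y')$. By Mirsky's inequality, $\|y'-y\|\le r$.

We note that $G(K)\subseteq K$. Indeed, $F$ is nonexpansive and commutes with the reflection in $\beta_k^\perp$, so $\langle\beta_k,F(v)\rangle\le\langle\beta_k,v\rangle$ for $v\in K$. Thus $x,z,x',z'\in K$.

**Step 1: Generic points.** Call $Y'$ generic if its singular values are distinct and positive and $y'$ lies in the interior of a cell. Almost every matrix is generic. We assume that $Y'$ is generic until Step 5. Then $\mathbf F$ is smooth near $Y'$, $\mathcal J$ is its derivative there, and $F$ has a Jacobian $P\in\mathcal M(y')$ at $y'$. By orthogonal invariance, we may assume $Y'=[\mathrm{Diag}\,y'\ \ 0]$.

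For $W\in\mathbb{R}^{n\times p}$ and $v\in\mathbb{R}^n$, set

$$\widehat W=\begin{pmatrix}0&W\\W^\top&0\end{pmatrix},\qquad\hat v=(v_1,\dots,v_n,0,\dots,0,-v_n,\dots,-v_1)\in\mathbb{R}^{n+p}.$$

We express every $\widehat W$ in the orthonormal basis consisting of $(e_i+e_{n+i})/\sqrt2$ for $i=1,\dots,n$, then $e_{2n+1},\dots,e_{n+p}$, and then $(e_i-e_{n+i})/\sqrt2$ for $i=n,\dots,1$. In this basis, $\widehat Y'$, $\widehat X'$ and $\widehat Z'$ are diagonal. For every $W$, the diagonal of $\widehat W$ is $\widehat{\mathrm{diag}\,W}$, its central block of order $p-n$ vanishes, and $\|\widehat W\|=\sqrt2\|W\|$.

The matrices $\widehat{\mathbf F(W)}$ and $\widehat W$ commute for all $W$. Differentiating this relation at $Y'$ gives, for $i\ne j$,

$$(\widehat{\mathcal JH})_{ij}=\Omega_{ij}\widehat H_{ij},\qquad\Omega_{ij}=\frac{\hat x_i'-\hat x_j'}{\hat y_i'-\hat y_j'}\in[0,1].$$

In the central block both sides vanish, and we put $\Omega_{ij}=0$ there. Also $\mathrm{diag}(\mathcal JH)=P\,\mathrm{diag}\,H$, because $\varsigma_i$ has derivative $H_{ii}$ and each unit singular vector is orthogonal to its derivative. With $S=\widehat X'-\widehat X$ and $T=\widehat Z'-\widehat Z$, we obtain

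$$\begin{aligned}\widehat E_{ij}&=(1-\Omega_{ij})S_{ij}-\Omega_{ij}T_{ij}\qquad(i\ne j),\\ \mathrm{diag}\,E&=(I-P)\,\mathrm{diag}(X'-X)-P\,\mathrm{diag}(Z'-Z).\end{aligned} \tag{17}$$

Together with the firm nonexpansiveness of $\mathbf F$, this gives

$$2\|E\|^2\le\|S\|^2+\|T\|^2\le2r^2. \tag{18}$$

**Step 2: A block partition.** Let $\gamma=\min\{g_k(y)\mid g_k(y)>r\}$, with $\min\emptyset=\infty$. Then $\gamma\ge\lceil r\rceil_{R'}$. If $\Delta(r)>r$, Lemma 11 gives $r\le2\lfloor r\rfloor_{R'}$. If $\gamma<4r$, then $r\le4r^2/\gamma$. In both cases, (7) follows from (18). We may therefore assume

$$2D_y(r)\le\Delta(r)\le\min\{r,\,2\lfloor r\rfloor_{R'}\},\qquad\gamma\ge4r. \tag{19}$$

Partition $\{1,\dots,n+p\}$ into blocks by cutting after positions $k$ and $n+p-k$ whenever $g_k(y)>r$. Let $\mathcal D$ extract the block diagonal part of a matrix. Write $\bar y_J$ and $\bar x_J$ for the means of $\hat y$ and $\hat x$ on a block $J$. By the definition of $D_y$,

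$$\sum_J\|\hat y_J-\bar y_J\mathbf 1\|^2=2D_y(r)^2\le r^2. \tag{20}$$

If $i$ and $j$ lie in different blocks, then $|\hat y_i-\hat y_j|\ge\gamma$. Hence

$$|\hat y_i'-\hat y_j|\ge\tfrac34\gamma\ge3r,\qquad|\hat y_i'-\hat y_j'|\ge\tfrac12\gamma. \tag{21}$$

**Step 3: Entries outside the blocks.** Let $[\cdot,\cdot]$ denote the commutator. Expanding $[\widehat X'-S,\widehat Z'-T]=[\widehat X,\widehat Z]=0$ and using (17), we get

$$(\hat y_i'-\hat y_j')\widehat E_{ij}=\big([\widehat Z',S]-[\widehat X',T]\big)_{ij}=-[S,T]_{ij}.$$

By (18), $\|[S,T]\|\le2\|S\|\|T\|\le2r^2$. So (21) gives

$$\|\widehat E-\mathcal D\widehat E\|\le4r^2/\gamma. \tag{22}$$

**Step 4: Entries inside the blocks.** There is an orthogonal $Q$ with $\widehat Y=Q\,\mathrm{Diag}(\hat y)Q^\top$, $\widehat X=Q\,\mathrm{Diag}(\hat x)Q^\top$ and $\widehat Z=Q\,\mathrm{Diag}(\hat z)Q^\top$. As in Hoffman and Wielandt (1953),

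$$\sum_{i,j}Q_{ij}^2(\hat y_i'-\hat y_j)^2=\|\widehat H\|^2=2r^2. \tag{23}$$

For a block $J$, let $C_J=\mathrm{Diag}(\hat x_J-\bar x_J\mathbf 1)$. The rows of $Q$ are orthonormal, so

$$\widehat X_{JJ}-\mathrm{Diag}\,\hat x_J=\big(Q_{JJ}C_JQ_{JJ}^\top-C_J\big)+\sum_{j\notin J}(\hat x_j-\bar x_J)Q_{Jj}Q_{Jj}^\top. \tag{24}$$

Both $\hat x$ and $\hat z$ are non-increasing and sum to $\hat y$. Thus $|\hat x_i-\hat x_j|\le|\hat y_i-\hat y_j|$ for all $i,j$, and $\|C_J\|\le\|\hat y_J-\bar y_J\mathbf 1\|$. For $i\in J$ and $j\notin J$, the same monotonicity, (20) and (21) give

$$|\hat x_j-\bar x_J|\le|\hat y_j-\bar y_J|\le|\hat y_j-\hat y_i'|+2r\le\frac53|\hat y_j-\hat y_i'|\le\frac{20}{9\gamma}(\hat y_j-\hat y_i')^2.$$

Note that $\|Q_{Jj}Q_{Jj}^\top\|=\sum_{i\in J}Q_{ij}^2$. We assemble (24) over all blocks, using (20) for the first term and (23) for the second. This yields

$$\|\mathcal D\widehat X-\mathrm{Diag}\,\hat x\|\le\zeta:=2\sqrt2\,D_y(r)+\frac{40r^2}{9\gamma}.$$

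The same argument gives $\|\mathcal D\widehat Z-\mathrm{Diag}\,\hat z\|\le\zeta$.

Let $e=x'-x-P(y'-y)$. By Lemma 10, $\|e\|\le\Delta(r)$. From (14) and (17),

$$\mathrm{diag}\,E-e=(I-P)(x-\mathrm{diag}\,X)-P(z-\mathrm{diag}\,Z),\qquad\widehat E_{ij}^2\le\widehat X_{ij}^2+\widehat Z_{ij}^2\quad(i\ne j).$$

Therefore $\|\mathcal D\widehat E-\mathrm{Diag}\,\hat e\|\le\sqrt2\,\zeta$. Combining this with (19) and (22),

$$\|E\|\le\|e\|+\zeta+\frac{2\sqrt2\,r^2}{\gamma}\le(2+2\sqrt2)\lfloor r\rfloor_{R'}+\Big(\frac{40}9+2\sqrt2\Big)\frac{r^2}{\gamma}.$$

This proves (7) at generic points.

**Step 5: Arbitrary points.** The set $\partial\mathbf F(Y')H$ is unchanged when a null set is excluded from the definition of the generalized Jacobian (Clarke, 1983, Proposition 2.6.4). So $E$ is a convex combination of limits of errors at generic points tending to $Y'$. If $r\notin R'$, the right side of (7) is continuous at $r$, and (7) passes to the limit. If $r\in R'$, the limit of (18) gives $\|E\|\le r=\lfloor r\rfloor_{R'}$. ∎
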